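# Sharp limits for the adjoint free solution of ill-posed problems with known singular value bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equations $Av=b$ with a compact injective operator with dense range on $\ell^2$, where $A$ can be evaluated and its adjoint cannot. The only prior knowledge consists of monotone bounds $l_j\le\sigma_j(A)\le u_j$ with $0<l_j<u_j\to0$. Methods may be adaptive and randomized, and may use any finite number of exact evaluations. We show that their limits are determined by the set $E=\bigcup_j[l_j,u_j]$. For solutions $(A^*A)^\nu w$ with $0<\nu\le\frac12$ and no known bound on $w$, we compute the optimal constant in an error bound $C\|w\|$. For $\nu=\frac12$ it is $(\int_E2\sigma\,d\sigma)^{1/2}$. A method that converges on all solvable problems of the class exists if and only if $K=\exp\int_Ed\sigma/\sigma$ is finite, and then $K$ is the optimal stability constant. If $K=\infty$, every method with vanishing residuals has unbounded iterates on some problem with exact data and a solution of any prescribed smoothness. This includes the random descent method of Lorenz, Schneppe and Tondji.

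**Key words.** adjoint free methods, ill-posed problems, randomized algorithms, lower bounds

**AMS subject classifications.** 65J20, 47A52, 68W20

## 1 Introduction

### 1.1 Problem statement

Lorenz, Schneppe and Tondji [11] solve least squares problems without the adjoint by *random descent*,
$$v^0=0,\qquad v^{k+1}=v^k-\frac{\langle Av^k-b,Ax\rangle}{\|Ax\|^2}\,x,\tag{1.1}$$
with a new random direction $x$ in each step. They also examine it as a replacement for the Landweber iteration on ill-posed problems. Their analysis concerns matrices and leaves compact operators aside.

We determine how far this approach, or any other adjoint free one, can be carried for compact operators $A$ on the real space $\ell^2$. The rules are as follows:

- For any $x$ one can obtain $Ax$ exactly. The adjoint $A^*$ is not available.
- Each approximate solution is computed from finitely many evaluations, chosen adaptively and possibly at random. Their number, the memory and the computing time are not restricted.
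- The degree of ill-posedness is known in the form $l_j\le\sigma_j(A)\le u_j$. Here $(l_j)$ and $(u_j)$ are nonincreasing, $0<l_j<u_j$, and $u_j\to0$.

Let $\mathcal A$ be the class of compact injective operators with dense range that obey these bounds. A *problem* is a pair $(A,b)$ with $A\in\mathcal A$ and $b=A\hat v$ for some $\hat v$. Our answers are expressed through
$$E=\bigcup_j\,[l_j,u_j],\qquad K(\alpha)=\exp\int_E\frac{\sigma\,d\sigma}{\sigma^2+\alpha},\qquad K=K(0)\in(1,\infty],$$
and
$$\rho_\nu^2=\frac{\sin2\pi\nu}{\pi}\int_0^\infty\bigl(1-K(\alpha)^{-2}\bigr)\alpha^{2\nu-1}\,d\alpha\quad(0<\nu<\tfrac12),\qquad\rho_{1/2}^2=\int_E2\sigma\,d\sigma.$$

The set $E$ enters through a classical identity, which measures the effect of one column of $A$ that has not been seen yet.

**Lemma 1.1.** *Let $G\succcurlyeq0$ have finite rank, let $h$ be a vector and let $\alpha>0$. Let $\lambda_j$ and $\lambda_j'$ be the decreasingly ordered eigenvalues of $G$ and $G+hh^*$. Then*
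$$1+\langle h,(G+\alpha)^{-1}h\rangle=\exp\int_{\bigcup_j[\lambda_j,\lambda_j']}\frac{d\lambda}{\lambda+\alpha}.$$

*Proof.* By the determinant formula for rank one updates, the left side is $\prod_j(\lambda_j'+\alpha)/(\lambda_j+\alpha)$. The eigenvalues interlace, so the intervals have disjoint interiors. ∎

Once the observed singular values have nearly reached their lower bounds, an unseen column can move them essentially only within $E$. This suggests the following stopping rule, where $P_n$ is the projection onto the first $n$ coordinates.

> **Algorithm 1** (Sampling with a spectral stopping rule)
>
> 1. Given $\tau>0$, choose $J\ge1$ with $l_{J+1}^2\le\tau^2/2$.
> 2. Evaluate $Ae_1,Ae_2,\dots,Ae_n$ until $n\ge1/\tau$ and $\sigma_j(AP_n)^2\ge l_j^2-\tau^2/(2J)$ for all $j\le J$.
> 3. Return $A_n=AP_n$.

The algorithm stops because $AP_n\to A$ in norm. We will see that no other choice of evaluations gives better constants.

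### 1.2 Related work

For $d\times d$ matrices, Dereziński, Epperly and Meyer [5] prove that transpose free solvers need order $d$ evaluations. Halikias, Hochstenbach and Townsend [9] give related non-identifiability results. These results count evaluations, and the obstruction disappears after $d$ of them. In our setting a method may continue for as long as it sees fit.

In Hilbert space, Seidman [14] showed that the least squares projection method can diverge. Aspri, Korolev and Scherzer [1] study regularization from pairs $(x,Ax)$, which is the setting closest to ours. They give sufficient conditions for convergence and explain why the dual least squares method needs other data. They also note that the solution in Seidman's example violates a source condition. These negative results concern particular methods. Ours concern all methods, in the spirit of Bakushinskii's theorem [2] on unknown noise levels.

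The usual analysis of regularized projection methods assumes a bound on $\|A-AP_n\|$ [13]. Boullé, Halikias, Otto and Townsend [3] obtain such bounds from prior knowledge of the range of $A^*$. Singular value bounds say nothing about the position of the singular vectors. We are not aware of earlier sharp results under this assumption.

Several tools are borrowed. Lemma 1.1 is the rank one case of Krein's spectral shift formula [10], and Lemma 2.2 uses the secular equation [8]. Attaining exact worst case errors with tuned Tikhonov filters goes back to Melkman and Micchelli [12]. Rotation invariance is a standard device against adaptive queries [4, 5]. The proof of Theorem 4.7 is a gliding hump argument.

### 1.3 Contribution

All statements refer to the class $\mathcal A$ and the rules above.

- Let $0<\nu\le\frac12$. The infimum of all $C$ for which one can guarantee $\mathbb E\|v-\hat v\|\le C\|w\|$ for every $\hat v=(A^*A)^\nu w$ equals $\rho_\nu$ (Theorems 3.1 and 4.5). For $\|w\|\le1$, noise of size $\delta$ adds at most $\frac32\delta^{2\nu/(2\nu+1)}$ to the error.
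- A method that converges on all problems exists if and only if $K<\infty$ (Theorems 3.2 and 4.7). In that case one can achieve $\|v^k\|\le K\|\hat v\|$, and no smaller constant is possible (Theorem 4.6).
- If $K=\infty$, no source condition with a source element of unknown size restores convergence. Random descent then has unbounded iterates on some problem, for every nondegenerate distribution of the directions (Corollary 5.1).

The upper bounds use deterministic methods that are linear in the data. We make no claim about their cost.

## 2 Notation and basic results

We identify $\mathbb R^n$ with the range of $P_n$. A *source function* is a continuous $\varphi\colon[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. For $0<\nu<\frac12$ we use the representation
$$\lambda^{2\nu-1}=\int_0^\infty\frac{dm(\alpha)}{\lambda+\alpha},\qquad dm(\alpha)=\frac{\sin2\pi\nu}{\pi}\,\alpha^{2\nu-1}d\alpha.\tag{2.1}$$
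Since $(l_j)$ and $(u_j)$ are monotone, the bounds on $\sigma_j(A)$ hold as soon as *some* enumeration of the singular values has its $j$th term in $[l_j,u_j]$ for all $j$. We use this for direct sums.

A *procedure* receives $b$ and an independent random seed $\omega$ with values in a Polish space. It chooses $x_1$, receives $Ax_1$, chooses $x_2$, and so on. It may stop at any time and return a vector. All decisions are Borel functions of what it has received. Its *transcript of length $n$* is $(\omega,b,Ax_1,\dots,Ax_n)$, with $x_t=0$ after stopping. The *distance* of two random elements is the total variation distance of their laws.

A *method* is a sequence of procedures with a common seed and outputs $v^k$. Suppose that all of them stop almost surely on a problem. The method *converges* on this problem if $v^k\to\hat v$ in probability. It is *weakly consistent* if $\langle Av^k-b,y\rangle\to0$ in probability for every $y$. Convergence implies weak consistency, which in turn implies
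$$\mathbb P(\|v^k\|>C)\to1\qquad\text{for every }C<\|\hat v\|.\tag{2.2}$$
Indeed, $A^*$ has dense range, so some $y$ satisfies $\|A^*y\|=1$ and $\langle b,y\rangle>C$, and $\|v^k\|\ge\langle Av^k,y\rangle$.

The first lemma bounds the part of $A$ that Algorithm 1 does not see.

**Lemma 2.1.** *Let $A_n$ be returned by Algorithm 1, and put*
$$A'=A-A_n,\qquad G=A_nA_n^*,\qquad\theta(\alpha)=\frac{\alpha}{(\alpha+\tau^2)K(\alpha)^2}.$$
*Then $AA^*=G+A'A'^*$, and $\|(G+\alpha)^{-1/2}A'\|^2\le\theta(\alpha)^{-1}-1$ for all $\alpha>0$.*

*Proof.* The first identity follows from $P_n(I-P_n)=0$. Let $h=A'\xi$ with $\|\xi\|=1$. Then $G+hh^*\preccurlyeq AA^*$, so in Lemma 1.1 we have $\lambda_j=\sigma_j(A_n)^2$ and $\lambda_j'\le u_j^2$.

Hence $\bigcup_j[\lambda_j,\lambda_j']$ is covered by $\{\sigma^2:\sigma\in E\}$ together with $[0,l_{J+1}^2]$ and the possibly empty intervals $[\lambda_j,l_j^2]$, $j\le J$. The first set contributes $2\log K(\alpha)$ to the integral. The others have total length at most $\tau^2$, so they contribute at most $\int_0^{\tau^2}d\lambda/(\lambda+\alpha)=\log(1+\tau^2/\alpha)$. ∎

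Next we describe the matrices for which this estimate is nearly sharp. Put $l_0=\infty$ and $I_j=(l_j,\min\{u_j,l_{j-1}\})$. These intervals are disjoint, ordered from right to left, and cover $E$ up to a countable set. A *head* is a finite union
$$F=\bigcup_{i=1}^r[s_i,s_i'],\qquad s_i<s_i',\quad[s_i,s_i']\subset I_{j(i)},\quad j(1)<\dots<j(r).$$
We define $K_F(\alpha)$, $K_F$ and $\rho_{\nu,F}$ with $F$ in place of $E$. By monotone convergence, $\sup_FK_F=K$ and $\sup_F\rho_{\nu,F}=\rho_\nu$.

**Lemma 2.2.** *Let $F$ be a head and $B_0=\operatorname{diag}(s_1^2,\dots,s_r^2)$. There is $h\in\mathbb R^r$ such that $B_1=B_0+hh^T$ has the eigenvalues $s_i'^2$, and for $0<\nu\le\frac12$*
$$\langle h,B_0^{-1}h\rangle=K_F^2-1,\qquad\langle h,B_1^{-1}h\rangle=1-K_F^{-2},\qquad\langle h,B_1^{2\nu-1}h\rangle=\rho_{\nu,F}^2.$$

*Proof.* The zeros and poles of $K_F(\alpha)^2=\prod_i(s_i'^2+\alpha)/(s_i^2+\alpha)$ interlace, and its residues are positive. Thus it equals $1+\sum_ih_i^2/(s_i^2+\alpha)$ for some $h$. This gives $\det(B_1+\alpha)=\prod_i(s_i'^2+\alpha)$ and, by the Sherman–Morrison formula, $\langle h,(B_1+\alpha)^{-1}h\rangle=1-K_F(\alpha)^{-2}$.

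Setting $\alpha=0$ gives the first two identities. The third follows from (2.1) if $\nu<\frac12$, and from $\|h\|^2=\operatorname{trace}(B_1-B_0)$ if $\nu=\frac12$. ∎

## 3 Convergence results

In this section $A_n$, $A'$, $G$ and $\theta$ are as in Lemma 2.1. Note that $A_n^*y=\sum_{i\le n}\langle y,Ae_i\rangle e_i$ is available from forward evaluations.

### 3.1 Error bounds under source conditions

The filter depends on $E$. For $0<\nu<\frac12$ put
$$f(\lambda)=\int_0^\infty\frac{\theta(\alpha)}{\lambda+\alpha}\,dm(\alpha),\qquad\beta=\int_0^\infty(1-\theta(\alpha))\,dm(\alpha).$$
For $\nu=\frac12$ put $f=1$ and $\beta=\rho_{1/2}^2+\tau^2$. The reconstruction operator is
$$R=A_n^*f(G)\bigl(Gf(G)+\beta\bigr)^{-1}.$$

**Theorem 3.1.** *Let $0<\nu\le\frac12$, $\tau>0$, $A\in\mathcal A$, $\hat v=(A^*A)^\nu w$ and $\|b^\delta-A\hat v\|\le\delta$. Then*
$$\|Rb^\delta-\hat v\|\le\bigl(\rho_\nu^2+\tau^{4\nu}\bigr)^{1/2}\|w\|+\frac{\delta}{2\tau}.$$

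*Proof.* We first note that
$$\tau^{4\nu}\le\beta\le\rho_\nu^2+\tau^{4\nu},\qquad f(\lambda)\le\tau^{4\nu-2},\qquad\lambda^{2\nu}\le\lambda f(\lambda)+\beta.\tag{3.1}$$
This is clear for $\nu=\frac12$. For $\nu<\frac12$ it follows by integrating the inequalities
$$\frac{\tau^2}{\alpha+\tau^2}\le1-\theta\le1-K(\alpha)^{-2}+\frac{\tau^2}{\alpha+\tau^2},\qquad\frac{\theta}{\lambda+\alpha}\le\frac1{\alpha+\tau^2},\qquad\frac{\lambda}{\lambda+\alpha}\le\frac{\lambda\theta}{\lambda+\alpha}+1-\theta$$
against $m$. From (3.1) we get
$$\|R\|\le\sup_\lambda\frac{\sqrt\lambda\,f(\lambda)}{\lambda f(\lambda)+\beta}\le\sup_\lambda\frac12\sqrt{\frac{f(\lambda)}\beta}\le\frac1{2\tau}.$$
It remains to show $\|(I-RA)(A^*A)^\nu\|^2\le\beta$. We prove this for the adjoint operator.

Fix $x$, and put $y=R^*x$ and $z=x-A^*y$. Split $z=z_0+\xi$, where
$$z_0=P_nz=\beta\bigl(A_n^*A_nf(A_n^*A_n)+\beta\bigr)^{-1}P_nx,\qquad\xi=(I-P_n)x-A'^*y.$$
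Then $f(G)A_nz_0=\beta y$. We claim that
$$\|(A^*A)^\nu z\|^2\le\|(A_n^*A_n)^\nu z_0\|^2+2\beta\langle y,A'\xi\rangle+\beta\|\xi\|^2.\tag{3.2}$$

Let $\nu=\frac12$. Multiplying the bound of Lemma 2.1 by $\alpha$ and letting $\alpha\to\infty$ gives $\|A'\|^2\le\beta$. Expanding $\|A_nz_0+A'\xi\|^2$ then gives (3.2).

Let $\nu<\frac12$. The operator $L=[(G+\alpha)^{1/2},\,A']$ satisfies $LL^*=AA^*+\alpha$, and $L^*(LL^*)^{-1}L$ is an orthogonal projection. So whenever $Az=p+A'\zeta$, we have
$$\langle Az,(AA^*+\alpha)^{-1}Az\rangle\le\langle p,(G+\alpha)^{-1}p\rangle+\|\zeta\|^2.$$
Take $p=A_nz_0+\theta A'\xi$ and $\zeta=(1-\theta)\xi$. By Lemma 2.1 and $\theta^2(\theta^{-1}-1)+(1-\theta)^2=1-\theta$, the right side is at most
$$\langle A_nz_0,(G+\alpha)^{-1}A_nz_0\rangle+2\theta\langle(G+\alpha)^{-1}A_nz_0,A'\xi\rangle+(1-\theta)\|\xi\|^2.$$
Integration against $m$ gives (3.2).

By (3.1) we have $\lambda^{2\nu}\beta^2/(\lambda f(\lambda)+\beta)^2\le\beta$, so the first term on the right of (3.2) is at most $\beta\|P_nx\|^2$. The other two add up to at most $\beta\|\xi+A'^*y\|^2=\beta\|(I-P_n)x\|^2$. Hence $\|(A^*A)^\nu z\|^2\le\beta\|x\|^2$. ∎

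For $\|w\|\le1$ and $\tau=\delta^{1/(2\nu+1)}$ the error is at most $\rho_\nu+\frac32\delta^{2\nu/(2\nu+1)}$. The second term has the order that is optimal when the adjoint is available [7]. Theorem 4.5 shows that the first term cannot be reduced.

### 3.2 Convergence without source conditions

**Theorem 3.2.** *Let $K<\infty$. For $k\ge1$ run Algorithm 1 with $\tau=1/k$ and put*
$$R_k=(1+1/k)^{-1/2}A_n^*(G+1/k)^{-1}.$$
*On every problem, $v^k=R_kb$ satisfies $\|v^k\|\le K\|\hat v\|$ and $v^k\to\hat v$. If $\|b^\delta-b\|\le\delta$ and $k=\lceil1/\delta\rceil$, then $R_kb^\delta\to\hat v$ as $\delta\to0$.*

*Proof.* Let $\alpha=1/k$. By Lemma 2.1,
$$\|(G+\alpha)^{-1/2}A\|^2\le1+\|(G+\alpha)^{-1/2}A'\|^2\le\theta(\alpha)^{-1}\le K^2(1+1/k).$$
Since $\|A_n^*(G+\alpha)^{-1/2}\|\le1$, we get $\|R_kA\|\le K$. It therefore suffices to prove convergence on the dense set of solutions $\hat v=A^*y$. For these,
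$$\|A_n^*(G+\alpha)^{-1}AP_n\hat v-P_n\hat v\|=\alpha\|A_n^*(G+\alpha)^{-1}y\|\le\tfrac12\sqrt\alpha\,\|y\|.$$
Moreover $P_n\hat v\to\hat v$, because $n\ge k$. Together with $\|R_kA\|\le K$ this gives $R_kA\hat v\to\hat v$. The last claim follows from $\|R_k\|\le\sqrt k/2$. ∎

## 4 Lower bounds

### 4.1 Problems that cannot be told apart

We want to place the vector $h$ of Lemma 2.2 in a remote column of the operator. Done naively, this fails: one exact evaluation at a vector without zero entries reveals the change. It has to be covered by randomness that preserves injectivity and the singular value bounds, however narrow these are.

**Proposition 4.1.** *Let $F$ be a head, with $B_0,B_1,h$ as in Lemma 2.2. Let $c\in\mathbb R^r$, let $\varphi$ be a source function and let $0<\eta\le1$. There are a random vector $b$, random operators $A^{(M)}\in\mathcal A$ for $M=0$ and $M>r$, and fixed orthonormal vectors $\bar e_M$, with the following properties.*

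1. *Every realization of $(A^{(M)},b)$ has a solution $\hat v^{(M)}=\varphi(A^{(M)*}A^{(M)})w^{(M)}$. For $M>r$ we have $\|w^{(M)}\|^2\le\langle c,B_1^{-1}\varphi(B_1)^{-2}c\rangle+\eta$.*
2. *We have $\|\hat v^{(0)}\|^2\ge\langle c,B_0^{-1}c\rangle$, and $\langle\hat v^{(M)},\bar e_M\rangle\ge\langle h,B_1^{-1}c\rangle-\eta$ for $M>r$.*
3. *For every procedure and every $n$, the distance between the transcripts of length $n$ on $(A^{(M)},b)$ and on $(A^{(0)},b)$ tends to zero as $M\to\infty$.*

*Construction and proof of 1 and 2.* For $i>r$ we will choose positive numbers with
$$\gamma_i\le2^{-i-2},\qquad\varepsilon_i=\gamma_ii^{-3},\qquad s_i\le\gamma_ii^{-6},\qquad\kappa_i\le2^{-i}\eta.\tag{4.1}$$

Let $T^{(0)}=\operatorname{diag}(s_1,s_2,\dots)$. For $M>r$ let $\tilde e_M$ be the normalization of $e_M-B_0^{-1/2}h$, and put
$$T^{(M)}x=T^{(0)}x+\langle x,e_M\rangle h+s_M\langle x,\tilde e_M-e_M\rangle e_M.$$
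The $M$th row of $T^{(M)}$ is $s_M\tilde e_M^T$, which is orthogonal to all other rows. Hence
$$T^{(M)}T^{(M)*}=B\oplus\operatorname{diag}(s_i^2)_{i>r},$$
where $B=B_0$ for $M=0$ and $B=B_1$ otherwise. Each $T^{(M)}$ is the direct sum of an invertible matrix and a positive diagonal operator, so it is injective with dense range.

For $i>r$ take the following independent random objects:

- a uniform sign $\zeta_i$;
- a uniform unit vector $g_i\in\mathbb R^{i-1}$;
- a matrix $\Gamma_i$ that is uniform on the Frobenius unit sphere of $\mathbb R^{(i-1)\times(i-1)}$.

Let $C_i=I+\gamma_i\Gamma_i$, and let $U_i$ be the plane rotation by the angle $\varepsilon_i$ that turns $g_i$ towards $e_i$. Both act as the identity on the remaining coordinates. Put $S_r=I$ and $S_i=U_iC_iS_{i-1}$. By (4.1), $\|S_i^{\pm1}\|\le2$, and $S_i$ converges in norm to an invertible $S$. Define
$$y_0=(c,\ \zeta_{r+1}\kappa_{r+1}s_{r+1},\ \zeta_{r+2}\kappa_{r+2}s_{r+2},\dots),\qquad b=Sy_0,\qquad A^{(M)}=ST^{(M)}.$$

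The solution $\hat v^{(M)}=(T^{(M)})^{-1}y_0$ does not depend on $S$. Explicitly, $\hat v^{(0)}=(B_0^{-1/2}c,(\zeta_i\kappa_i)_{i>r})$. For $M>r$ the formula $T^{-1}=T^*(TT^*)^{-1}$, applied to the finite block, gives
$$\langle\hat v^{(M)},e_M\rangle=\langle h,B_1^{-1}c\rangle+\zeta_M\kappa_M\langle\tilde e_M,e_M\rangle.$$
This proves 2, with $e_M$ in the role of $\bar e_M$.

Now we choose the parameters. Let $\psi(\lambda)=\sqrt\lambda\,\varphi(\lambda)$. For $B\in\{B_0,B_1\}$ consider, on $\mathbb R^i$,
$$H_i=S_i\bigl(B\oplus\operatorname{diag}(s_{r+1}^2,\dots,s_i^2)\bigr)S_i^T,\qquad b_i=S_iP_iy_0.$$
They satisfy
$$U_i^TH_iU_i=C_iH_{i-1}C_i^T\oplus s_i^2,\qquad U_i^Tb_i=(C_ib_{i-1},\ \zeta_i\kappa_is_i).$$
We extend the indices $j(1)<\dots<j(r)$ inductively so that, for both $B$ and all realizations,
$$l_{j(a)}^2<\lambda_a(H_i)<u_{j(a)}^2\quad(a\le i),\qquad\|\psi(H_i)^{-1}b_i\|^2<\|\psi(B)^{-1}c\|^2+\eta.\tag{4.2}$$

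This holds for $i=r$. Suppose it holds for $i-1$. The realizations form a compact set and the inequalities are strict. So they persist for $C_iH_{i-1}C_i^T$ and $C_ib_{i-1}$ if $\gamma_i$ is small enough. Next choose $j(i)>j(i-1)$ with $u_{j(i)}\le\min\{\gamma_ii^{-6},l_{j(i-1)}\}$, and any $s_i\in(l_{j(i)},u_{j(i)})$. Then $s_i^2$ is the smallest eigenvalue of $H_i$, and (4.2) holds once $\kappa_i$ is small enough.

As $i\to\infty$, we have $b_i\to b$ and $H_i\oplus0\to H:=A^{(M)}A^{(M)*}$ in norm. Hence $\sigma_a(A^{(M)})\in[l_{j(a)},u_{j(a)}]$ for all $a$, and
$$\|(\psi(H)+\epsilon)^{-1}b\|^2\le\|\psi(B)^{-1}c\|^2+\eta\qquad\text{for all }\epsilon>0.$$
Letting $\epsilon\to0$ in the singular value expansion proves 1.

Finally we add a fixed diagonal summand with the entries $l_j$ for all unused indices $j$, and extend $b$ by zero. After a fixed identification of the space with $\ell^2$, which sends $e_M$ to $\bar e_M$, the operators belong to $\mathcal A$. ∎

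A procedure can simulate the fixed summand itself, so we omit it in the proof of 3. That proof takes three lemmas. The first compares two games in which a random vector is measured adaptively.

**Lemma 4.2.** *Let $\xi$ be uniform on the unit sphere of $\mathbb R^L$ and independent of a seed, and let $1\le N\le L-4$. For $t=1,\dots,N$, let $q_t,q_t'\in\mathbb R^L$ and $p_t,p_t'\in\mathbb R$ be Borel functions of the seed and the previous answers. The $t$th answer is $\langle q_t,\xi\rangle+p_t$ in the first game and $\langle q_t',\xi\rangle+p_t'$ in the second.*

*A record consists of the seed and all answers. It determines $Q=(q_1,\dots,q_N)$ and $p=(p_t)$, and likewise $Q'$ and $p'$. For $0<\vartheta\le\frac12$, call it good if*
$$\|Q'-Q\|+\|p'-p\|<\vartheta\,\sigma_N(Q).$$
*Then the distance between the records of the two games is at most*
$$\mathbb P(\text{the record of the first game is not good})+13L\vartheta+\frac{6(N+3)}{L-N-3}.$$

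*Proof.* We first replace $\xi$ by a vector with law $\mathcal N(0,I/L)$. In either game, orthonormalize the measurement vectors as they arrive, inserting a new orthogonal unit vector whenever one is dependent. The record is a function of the seed and the $N$ coordinates of $\xi$ in this system.

For both laws of $\xi$, these coordinates are independent of the seed and distributed like $(\xi_1,\dots,\xi_N)$. This follows by induction: given the earlier coordinates, the rest of $\xi$ is again uniform on a sphere, or Gaussian, in the orthogonal complement. Diaconis and Freedman [6] proved that the two laws of $(\xi_1,\dots,\xi_N)$ have distance at most $2(N+3)/(L-N-3)$. We pay this once for each game and once for the probability of a good record.

Now let $\xi$ be Gaussian and fix the seed. On good records, $Q$ and $Q'$ have rank $N$. Multiplying the successive conditional densities shows that the answer vector $a$ of the first game has a density $\pi(a)$ there. It equals the density of $\mathcal N(p,Q^TQ/L)$ at $a$, with the $Q$ and $p$ determined by $a$. The same holds for the second game, with density $\pi'$.

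On good records $(1-\vartheta)^2Q^TQ\preccurlyeq Q'^TQ'\preccurlyeq(1+\vartheta)^2Q^TQ$. With $\Delta=\|(Q^TQ)^{-1/2}(a-p)\|$ we obtain
$$\log\frac\pi{\pi'}\le N\vartheta+\frac L2\Bigl(\frac{(\Delta+\vartheta)^2}{(1-\vartheta)^2}-\Delta^2\Bigr)\le N\vartheta+3L\vartheta(1+\Delta)^2.$$
In the first game $\Delta\le\|\xi\|$, so the right side has expectation at most $13L\vartheta$. The distance is at most
$$1-\mathbb E\bigl[1_{\rm good}\min\{1,\pi'/\pi\}\bigr]\le\mathbb P(\text{not good})+\mathbb E\bigl[1_{\rm good}(\log(\pi/\pi'))_+\bigr],$$
which proves the claim. ∎

Fix a procedure with $n$ evaluations. By linearity we may assume that $x_1,\dots,x_n$ are orthonormal. We call the run on $(A^{(0)},b)$ the *base experiment*. The *extended transcript* consists of the transcript and the signs $(\zeta_i)$. Write $y_t=T^{(0)}x_t$ for $t\ge1$.

**Lemma 4.3.** *Suppose that $y_0,\dots,y_n$ are almost surely linearly independent in the base experiment. Change this experiment in one of two ways:*

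*(a) reverse the sign of the $M$th coordinate of $y_0$ when forming $b$;*

*(b) replace $T^{(0)}$ by $T^{(M)}$.*

*In both cases, the distance of the extended transcript from that of the base experiment tends to zero as $M\to\infty$.*

*Proof.* Call a sequence of experiments indexed by $M$ *close* if it has the asserted property. The numbers $\mu_J=\sigma_{n+1}(P_J(y_0,\dots,y_n))$ are functions of the extended transcript and are nondecreasing in $J$. In the base experiment their limit is almost surely positive. So in every close sequence,
$$\lim_{\epsilon\to0}\limsup_{M\to\infty}\mathbb P(\mu_{M-1}<\epsilon)=0,\qquad\langle x_t,e_M\rangle\to0\ \text{ in probability}.\tag{4.3}$$
Whenever we apply Lemma 4.2, all random objects other than $\xi$ belong to the seed. In each application, the extended transcript is the same function of the record in both games.

*Step 1: changing the $M$th coordinate.* Let $a_t$ be the $M$th coordinate of $y_t$, and let $a_t'$ be its value after change (a) or (b). Then $|a_t|,|a_t'|\le s_M$. Put $z_t=S_{M-1}P_{M-1}y_t$ and $Z=(z_0,\dots,z_n)$. The norm of $Z$ is bounded by a constant, and $\sigma_{n+1}(Z)\ge\mu_{M-1}/2$.

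Write $g=g_M$ and $\varepsilon=\varepsilon_M$. The procedure receives $(SS_M^{-1})S_My_t$, where $SS_M^{-1}$ involves neither $\Gamma_M$ nor $g$. Beyond the $M$th coordinate, $S_My_t$ agrees with $y_t$. Its first $M$ coordinates are
$$\Bigl(o_t,\ \tan\varepsilon\,\langle g,o_t\rangle+\frac{a_t}{\cos\varepsilon}\Bigr),\qquad o_t=\bigl(I-(1-\cos\varepsilon)gg^T\bigr)C_Mz_t-a_t\sin\varepsilon\;g.\tag{4.4}$$
We modify (4.4) three times.

1. Replace $o_t$ by $C_Mz_t$ in both places. Apply Lemma 4.2 with $\xi=\Gamma_M$, the answers being the entries of $o_0,\dots,o_n$. Here $L=(M-1)^2$, $N=(n+1)(M-1)$ and $\sigma_N(Q)\ge\gamma_M\cos\varepsilon\;\sigma_{n+1}(Z)$. Moreover $\|Q'-Q\|+\|p'-p\|=O(\varepsilon)$.
2. Replace $a_t$ by $a_t'$ in the last coordinate. Apply Lemma 4.2 with $\xi=g$, the answers being the last coordinates. Here $L=M-1$, $N=n+1$, $Q'=Q=\tan\varepsilon\;C_MZ$ and $\|p'-p\|=O(s_M)$.
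3. Restore the formula for $o_t$ in (4.4), now with $a_t'$. The estimates of the first modification apply again.

In all three cases $N/L\to0$, and (4.1) gives
$$\frac{\|Q'-Q\|+\|p'-p\|}{\sigma_N(Q)}=O\Bigl(\frac{M^{-3}}{\mu_{M-1}}\Bigr).$$
Take $\vartheta=M^{-5/2}$, so that $L\vartheta\to0$. By (4.3) and Lemma 4.2, each modification turns a close sequence into a close sequence. This settles (a).

*Step 2: adding the column $h$.* For (b) it remains to add $\langle x_t,e_M\rangle h$ to $y_t$ for $t\ge1$. Fix a large $J>r$ and let $M>J$. Apply Lemma 4.2 with $\xi=\Gamma_J$. The answers are the entries of $C_JS_{J-1}P_{J-1}y_t$, $t=0,\dots,n$, without and with the added term.

Now $L=(J-1)^2$, $N=(n+1)(J-1)$ and $\sigma_N(Q)\ge\gamma_J\mu_{J-1}/2$. By (4.3), $\|Q'-Q\|+\|p'-p\|\to0$ in probability. Letting $M\to\infty$ and then $\vartheta\to0$, the upper limit of the distance is at most
$$\mathbb P(\mu_{J-1}=0)+\frac{6(N+3)}{L-N-3},$$
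with the probability taken in the base experiment. This tends to zero as $J\to\infty$. ∎

The hypothesis of Lemma 4.3 says that the exact solution is not in the span of the evaluation points. It always holds.

**Lemma 4.4.** *In the base experiment, $y_0,\dots,y_n$ are almost surely linearly independent.*

*Proof.* We use induction on $n$, starting from $y_0\ne0$. Let $V=\operatorname{span}(x_1,\dots,x_n)$. Since $T^{(0)}$ is injective, we must show $\mathbb P(\hat v^{(0)}\in V)=0$.

Let $v_M$ be $\hat v^{(0)}$ with the sign of its $M$th coordinate reversed. By the symmetry of $\zeta_M$, the probability of $\hat v^{(0)}\in V$ after change (a) equals the probability of $v_M\in V$ in the base experiment. The space $V$ is determined by the transcript of length $n-1$. Hence Lemma 4.3, applied to the first $n-1$ evaluations, gives
$$\mathbb P(v_M\in V)\to\mathbb P(\hat v^{(0)}\in V).$$
The points $v_M$, $M>r$, are affinely independent, so at most $n+1$ of them lie in $V$. Thus $\sum_M\mathbb P(v_M\in V)\le n+1$, and the limit is zero. ∎

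Lemmas 4.3(b) and 4.4 prove part 3 of Proposition 4.1.

### 4.2 Optimality of the constants

**Theorem 4.5.** *Let $0<\nu\le\frac12$. Consider a procedure with output $v$ that stops almost surely on all problems with $\hat v=(A^*A)^\nu w$, whatever the size of $w$. For every $0<C<\rho_\nu$ and $\epsilon>0$ there is such a problem with $w\ne0$ and*
$$\mathbb P\bigl(\|v-\hat v\|>C\|w\|\bigr)\ge1-\epsilon.$$

*Proof.* Choose a head with $\rho:=\rho_{\nu,F}>C$, and choose $\eta$ with $\rho^2-2\eta>C(\rho^2+\eta)^{1/2}$. Apply Proposition 4.1 with $\varphi(\lambda)=\lambda^\nu$ and $c=B_1^{2\nu}h$. By Lemma 2.2, for $M>r$,
$$\|w^{(M)}\|^2\le\rho^2+\eta,\qquad\langle\hat v^{(M)},\bar e_M\rangle\ge\rho^2-\eta.$$

Choose $n$ such that, on $(A^{(0)},b)$, the procedure stops within $n$ evaluations with probability greater than $1-\epsilon$. Its output satisfies $\langle v,\bar e_M\rangle\to0$ almost surely. Consider the event that it stops within $n$ evaluations and $|\langle v,\bar e_M\rangle|\le\eta$. By part 3 of the proposition, this event has probability greater than $1-\epsilon$ on $(A^{(M)},b)$ for large $M$.

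By Fubini's theorem the same is true for some fixed realization of $(A^{(M)},b)$. On the event, $\|v-\hat v^{(M)}\|\ge\rho^2-2\eta>C\|w^{(M)}\|$. ∎

**Theorem 4.6.** *Let a method be weakly consistent on all problems. For every $0<C<K$ and $\epsilon>0$ there are a problem with $b\ne0$ and an index $k$ such that $\mathbb P(\|v^k\|>C\|\hat v\|)\ge1-\epsilon$.*

*Proof.* Choose a head with $K_F>C$, and apply Proposition 4.1 with $\varphi=1$ and $c=h$. Then
$$\|\hat v^{(0)}\|^2\ge K_F^2-1,\qquad\|\hat v^{(M)}\|^2\le1-K_F^{-2}+\eta\quad(M>r).$$
For small $\eta$, the number $C'=C(1-K_F^{-2}+\eta)^{1/2}$ is less than $(K_F^2-1)^{1/2}$.

By (2.2) and dominated convergence, there are $k$ and $n$ such that the following event has probability greater than $1-\epsilon$ on $(A^{(0)},b)$: the $k$th procedure stops within $n$ evaluations and $\|v^k\|>C'$. As before, this carries over to a realization of $(A^{(M)},b)$ for large $M$. ∎

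### 4.3 Divergence of the iterates

In Theorem 4.6 the bad problem may change with $C$. When $K=\infty$, infinitely many such problems can be combined into one.

**Theorem 4.7.** *Let $K=\infty$ and let $\varphi$ be a source function. Let a method be weakly consistent on all problems with $\hat v$ in the range of $\varphi(A^*A)$. Then there is a problem with $\hat v=\varphi(A^*A)w$ and $\|w\|\le1$ on which $\|v^k\|\to\infty$ almost surely along a deterministic subsequence.*

*Proof.* *Step 1: the blocks.* Fix the first interval $[s_1,s_1']$ of a head. Since $K=\infty$, further intervals make $K_F$ as large as we like. Let $e$ be the unit eigenvector of $B_1$ for the eigenvalue $s_1'^2$. It is proportional to $(s_1'^2-B_0)^{-1}h$, and $\|h\|\le s_1'$. Hence
$$\|B_0^{-1/2}e\|\ge\frac{s_1'^2-s_1^2}{s_1'^3}\,(K_F^2-1)^{1/2},$$
whereas $\langle e,B_1^{-1}\varphi(B_1)^{-2}e\rangle$ depends only on $s_1'$. So for each $p\ge1$ there are a head and a multiple $c$ of $e$ with
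$$\langle c,B_0^{-1}c\rangle>p^2,\qquad\langle c,B_1^{-1}\varphi(B_1)^{-2}c\rangle\le2^{-p-1}.$$

The first interval can be taken arbitrarily far out. We may therefore choose these heads with disjoint index sets and leave infinitely many indices unused. Partition $\mathbb N$ into infinite sets $N_p$ such that $N_p$ contains the indices of the $p$th head. Apply Proposition 4.1 to the bounds $(l_j,u_j)_{j\in N_p}$ with $\eta=2^{-p-1}$, independently for each $p$. This yields random problems $(A_p^{(M)},b_p)$.

A *configuration* is a sequence $\mathbf M=(M_1,M_2,\dots)$ of admissible superscripts. Put
$$A(\mathbf M)=\bigoplus_pA_p^{(M_p)}\in\mathcal A,\qquad b=\bigoplus_pb_p.$$
Since $\|w_p^{(M)}\|^2\le2^{-p}$ for $M\ne0$, the vector $b$ is square summable. If only finitely many $M_p$ vanish, then $(A(\mathbf M),b)$ is a problem that satisfies the source condition. If none vanishes, then $\|w\|\le1$.

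Transcripts are defined for every configuration. Let $d_{k,n}(\mathbf M,\mathbf M')$ be the distance between the transcripts of length $n$ of the $k$th procedure.

*Step 2: limits of configurations.* Suppose that $\mathbf M^i\to\mathbf M$ entrywise and $\sum_id_{k,n}(\mathbf M^i,\mathbf M^{i+1})<\infty$. We claim that $d_{k,n}(\mathbf M^i,\mathbf M)\to0$.

Since $\|A_p^{(M)}\|\le u_{\min N_p}\to0$, we have $A(\mathbf M^i)\to A(\mathbf M)$ in norm. Let $X_t^i$ and $X_t$ be the transcripts of length $t\le n$, all formed with the same seed and the same random blocks. Then $X_0^i=X_0$.

Suppose that $X_t^i\to X_t$ in probability. The laws of $X_t^i$ are Cauchy in total variation, so they converge in total variation to the law of $X_t$. By Lusin's theorem, the Borel map that selects the next evaluation point is continuous on a compact set that contains $X_t$ with probability as close to one as we wish. For large $i$, this set contains $X_t^i$ with nearly the same probability. So the next evaluation points converge in probability, and hence $X_{t+1}^i\to X_{t+1}$ in probability. Induction proves the claim.

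*Step 3: the gliding hump.* To *fill* a position $j$ with $M_j=0$ means to replace $M_j$ by a value so large that the old and new configurations satisfy $d_{k,n}\le2^{-j}$ for all $k,n\le j$. This is possible by part 3 of Proposition 4.1, with the other blocks regarded as part of the seed.

We proceed in stages, starting from the zero configuration and $p=1$. At the beginning of a stage, the nonzero entries are exactly those at positions below $p$.

Fill the positions $p+1,p+2,\dots$ in turn, leaving $M_p=0$. Let $\mathbf M^J$ be the configuration after position $J$ has been filled, and let $\mathbf M^\infty$ be the limit. By Step 2, $d_{k,n}(\mathbf M^J,\mathbf M^\infty)\le2^{-J}$ for $k,n\le J$.

The problems given by $\mathbf M^\infty$ satisfy the source condition and have $\|\hat v\|>p$. By (2.2) there are $k_p$ and $n_p$ such that the event
$$\Omega_p=\{\text{procedure }k_p\text{ stops within }n_p\text{ evaluations and }\|v^{k_p}\|>p\}$$
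has probability at least $1-2^{-p}$ under $\mathbf M^\infty$.

Choose $J>\max\{p,k_p,n_p\}$ and return to $\mathbf M^J$. Now fill position $p$, with a value so large that this change also satisfies $d_{k_p,n_p}\le2^{-p}$. In the resulting configuration $\mathbb P(\Omega_p)\ge1-3\cdot2^{-p}$. The next stage starts from this configuration with $p=J+1$.

The stages converge to a configuration without zero entries. All fillings retained after the stage just described occur at distinct positions $j>J$. By Step 2, they change $\mathbb P(\Omega_p)$ by at most $2^{-J}$ in total. So in the final configuration $\mathbb P(\Omega_p)\ge1-4\cdot2^{-p}$ for every $p$ at which a stage starts.

By the Borel–Cantelli lemma, almost surely all but finitely many of these events occur. By Fubini's theorem this holds for some fixed realization of the problem. Since each $v^k$ is almost surely finite, we also have $k_p\to\infty$. ∎

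**Remark 4.8.** A regularization method receives a noise level $\delta$ and data $b^\delta$ with $\|b^\delta-b\|\le\delta$, and must converge as $\delta\to0$. Running it with exact data and $\delta=1/k$ gives a convergent method in our sense. By Theorems 3.2 and 4.7, an adjoint free regularization method for $\mathcal A$ therefore exists if and only if $K<\infty$.

## 5 Consequences and examples

### 5.1 Random descent

**Corollary 5.1.** *Let $K=\infty$ and let $\varphi$ be a source function. Let the directions in (1.1) be independent, with a fixed distribution on $\ell^2\setminus\{0\}$ that is not concentrated on a proper closed subspace. Then there is a problem with exact data, $\hat v=\varphi(A^*A)w$ and $\|w\|\le1$, on which the iterates of random descent are almost surely unbounded.*

*Proof.* By Theorem 4.7 it suffices to check weak consistency. Put $r^k=Av^k-b$ and $W=\mathbb E\bigl(Ax(Ax)^*/\|Ax\|^2\bigr)$. As in [11, Section 3.2], we have $\|r^k\|\le\|b\|$ and
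$$\mathbb E\|r^{k+1}\|^2=\mathbb E\|r^k\|^2-\mathbb E\|W^{1/2}r^k\|^2.$$
Hence $\langle r^k,y\rangle\to0$ in probability for all $y$ in the range of $W^{1/2}$. If $Wy=0$, then $\langle A^*y,x\rangle=0$ almost surely, and so $y=0$. The range of $W^{1/2}$ is therefore dense, and the bound on $\|r^k\|$ extends the convergence to all $y$. ∎

This is compatible with [11], where the dimension is finite and the directions are isotropic. No distribution on $\ell^2$ with $\mathbb E\|x\|^2<\infty$ is isotropic. Theorem 4.7 also shows that convergence on the whole class cannot be restored by other step sizes, momentum, adaptive directions or more memory.

### 5.2 Three classes of operators

**Example 5.2 (Known order of decay).** Let $1/(2j)\le\sigma_j(A)\le1/j$. Then $E=(0,1]$ and $1-K(\alpha)^{-2}=1/(1+\alpha)$. So $K=\infty$, and $\rho_\nu=1$ for all $0<\nu\le\frac12$. No procedure has a better error constant than the one that returns $v=0$.

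**Example 5.3 (Geometric decay).** Let $2^{-j}\le\sigma_j(A)\le(1+\epsilon)2^{-j}$ with $0<\epsilon\le1$. Then $\rho_{1/2}=((2\epsilon+\epsilon^2)/3)^{1/2}$. A relative uncertainty $\epsilon$ in the singular values thus costs an error of order $\sqrt\epsilon$. Since $K=\infty$, no method converges on the whole class, however small $\epsilon$ is.

**Example 5.4 (Inverse integration).** The ill-posed test problem in [11] is a discretization of integration on $L^2(0,1)$, whose singular values are $l_j=2/((2j-1)\pi)$. Put $u_j=(1+\epsilon j^{-q})l_j$ with $\epsilon>0$ and $q\ge0$. The logarithmic length of $I_j$ is of order $\min\{j^{-q},j^{-1}\}$. Hence operators with these singular value bounds can be regularized without the adjoint if and only if $q>1$.
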